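# LASSO ISOtone without Noise: Exact Accuracy and a Sharp Threshold for Sparsity Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LASSO Isotone (LISO) fits a sum of increasing functions under a total variation penalty. Its proposers observed that, even without noise, it keeps irrelevant covariates as the penalty tends to zero. We determine when this happens in large samples, for $p$ independent covariates of which $s$ have smooth increasing effects. For $s=2$, a single irrelevant covariate makes the method fail. For $s\ge3$ it recovers the sparsity pattern exactly, up to a sharp threshold at $\log\log p=\sqrt{2\log(s-1)\log n}$. The threshold comes from the accuracy with which $n$ exact observations determine an additive isotonic function. We show that this accuracy has order $n^{-1}\sqrt{\log n}\,\exp\sqrt{2\log(s-1)\log n}$, and we find the constant.

## 1 Introduction

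Additive models describe a response as a sum of univariate effects. In the additive isotonic model of Bacchetti [1989], these effects are only assumed to be increasing. For problems with many irrelevant covariates, Fang and Meinshausen [2012] proposed the LISO, which adds to the least squares criterion $\lambda$ times the total variation of the components.

One of their experiments has no noise. The response is the sum of five out of $p=200$ uniform covariates, with $n=100$, and yet irrelevant covariates remain in the fit as $\lambda\to0$. They attribute this to the size of the underlying basis of step functions, in which the signal is not sparse. Indeed, $s$ strictly increasing components have $s(n-1)$ non-zero steps, against $n$ equations, however large $n$ is. It is natural to ask whether more data can help at all, and how close the noiseless fit comes to the truth.

To our knowledge, neither question has been answered. Selection theory for the LASSO [Meinshausen and Bühlmann, 2006; Zhao and Yu, 2006; Wainwright, 2009] needs fewer active coefficients than observations. Results for sparse additive models [Ravikumar et al., 2009; Huang et al., 2010] use truncated bases and group penalties. Gamarnik and Gaudio [2019] select variables under monotonicity by different procedures.

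As for accuracy, a familiar principle says that under noise an additive component can be estimated at the univariate rate [Stone, 1985]. Isotonic versions are given by Mammen and Yu [2007] and, for lattice designs, by Ren [2026]. Without noise, $n$ random points determine a univariate Lipschitz function to a uniform error of order $\log n/n$ [Hinrichs et al., 2019; Krieg and Ullrich, 2026]. One might expect the same for additive isotonic functions with smooth components.

In this paper we show that, for $s\ge3$, the noiseless error exceeds $1/n$ by more than any power of $\log n$, at a rate that depends on $s$. We find it to first order, with matching upper and lower bounds. Because the constants match, we can deduce that the dual solution of the LISO is spread thinly over many observations. This is what keeps irrelevant covariates out of the fit. For $s=2$ the dual solution is integer valued, and selection fails.

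The reduction to a dual solution is the standard certificate argument [Fuchs, 2004; Wainwright, 2009]. Our use of expansion in the random design follows work on sparse measurement matrices [Berinde et al., 2008]. The cascade in Section 3.2 is related to the tree-shaped approximate kernel vectors of Guruswami et al. [2021], who credit a similar construction to Alon.

Section 2 sets up the optimisation. Section 3 treats accuracy, and Section 4 treats recovery of the sparsity pattern. All proofs are in the appendix.

## 2 The Noiseless LISO Optimisation

Fix $s\ge2$, and let $p\ge s$ depend on $n$. The covariates $X_i^{(k)}$, $i\le n$, $k\le p$, are independent and uniform on $[0,1]$, and
$$Y_i=\sum_{k=1}^s f_k\big(X_i^{(k)}\big).$$
The functions $f_1,\dots,f_s$ are fixed, with continuous, strictly positive derivatives on $[0,1]$. We put $f_k=0$ for $k>s$. "With high probability" means with probability tending to one as $n\to\infty$.

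A *fit* is a list of non-decreasing functions $g_1,\dots,g_p$ on $[0,1]$. To fix the additive constants, we give each $g_k$ the same sample mean as $f_k$, which is equivalent to centring both. A fit *selects* covariate $k$ if $\Delta(g_k):=g_k(1)-g_k(0)>0$. For $\lambda>0$, a LISO solution is a fit minimising
$$\frac12\Big\|Y-\sum_{k=1}^p g_k\big(X^{(k)}\big)\Big\|^2+\lambda\sum_{k=1}^p\Delta(g_k).$$

**Definition 2.1.** A fit is *exact* if $\sum_kg_k(X_i^{(k)})=Y_i$ for all $i$. An *oracle fit* is an exact fit that selects no covariate $k>s$. A *LISO solution at $\lambda=0+$* is an exact fit minimising $\sum_k\Delta(g_k)$.

The fitted components of LISO solutions stay bounded as $\lambda\downarrow0$, and their limit points are solutions at $0+$. We say that a property holds *for vanishing penalty* if, for some $\lambda_0>0$ depending on the data, it holds for every solution at $0+$ and every solution with $0<\lambda<\lambda_0$.

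For $r\in\mathbb R^n$, put $R_k(u)=\sum_ir_i1\{X_i^{(k)}>u\}$, and let
$$\mathcal P=\Big\{r:\ \sum_ir_i=0,\ \ R_k(u)\le1\text{ for all }u\text{ and all }k\le s\Big\}.$$

**Lemma 1.** *Almost surely, $\langle r,Y\rangle$ has a unique maximiser $r^*$ on $\mathcal P$. If $\max_{k>s}\sup_uR_k^*(u)<1$, then for vanishing penalty the LISO selects no irrelevant covariate. If this maximum exceeds $1$, then for vanishing penalty it selects at least one.*

Note that $r^*$ depends only on the relevant covariates.

## 3 Accuracy of Exact Fits

### 3.1 The rate and its constant

Let $s\ge3$, and define
$$q=s-1,\qquad J=\sqrt{\frac{2\log n}{\log q}},\qquad T=\frac Je\,q^{J-3/2},\qquad \kappa=\prod_{k=1}^s\Big(\int_0^1f_k'(u)^{-1/q}\,du\Big)^{-q/s}.$$
Thus $q^J=\exp\sqrt{2\log q\log n}$. For linear components, $\kappa$ is the geometric mean of the slopes.

**Theorem 1.** *Let $s\ge3$ and $\varepsilon>0$. Write $\bar g_k$ for $g_k$ Winsorised at the levels $f_k(0)$ and $f_k(1)$. With high probability, every oracle fit satisfies*
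$$\max_{k\le s}\ \sup_{u\in[0,1]}|\bar g_k(u)-f_k(u)|\le(1+\varepsilon)\frac{\kappa T}n.$$

This bound is attained at each interior point, and it is attained by the fit of least total variation.

**Theorem 2.** *Let $s\ge3$ and $k\le s$.*

*(a) For fixed $u\in(0,1)$, the values of $g_k(u)-f_k(u)$ over all oracle fits form an interval with endpoints $\pm(1+o_P(1))\kappa T/n$.*

*(b) Uniformly over oracle fits of least total variation, each of*
$$g_k(0)-f_k(0),\qquad f_k(1)-g_k(1),\qquad \sup_u|g_k(u)-f_k(u)|$$
*equals $(1+o_P(1))\kappa T/n$.*

*Remark 3.1.* Part (a) does not concern any particular estimator. It gives the set of values consistent with the data and the additive isotonic assumption, when the relevant covariates are known. With one covariate, this set has length $O_P(1/n)$.

### 3.2 Where the rate comes from

The following explanation is heuristic, and the proofs do not rely on it. Take $f_k(u)=u$, and measure lengths in units of $1/n$.

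If one component is raised by $z$ at a point, monotonicity forces a ramp of height $z$ to the right of that point. The ramp covers about $z$ observations. An observation whose fitted value has risen by $y$ can be repaired by lowering each of its other $q$ components by $y/q$. This creates $q$ new ramps, and so on. The expected number of observations in the cascade is
$$\sum_{j\ge1}\frac{q^{j-1}z^j}{j!\,q^{j(j-1)/2}}.$$
This is essentially the series solving $N'(z)=N(z/q)$, known from the partition problem of Mahler [1940] and de Bruijn [1948]. It reaches $n$ when $z\sim T$, and at that point the cascade runs out of room.

## 4 Recovery of the Sparsity Pattern

### 4.1 Three or more relevant covariates

**Theorem 3.** *Let $s\ge3$ and $\eta\in(0,1)$.*

*(a) If $\log p\le T^{1-\eta}$, then with high probability, for vanishing penalty, the LISO selects exactly the covariates $1,\dots,s$. Every solution at $0+$ then has the errors given in Theorem 2(b).*

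*(b) If $\log p\ge T^{1+\eta}$, then with high probability, for vanishing penalty, the LISO selects an irrelevant covariate.*

*Remark 4.1.* Since $\log T\sim\sqrt{2\log(s-1)\log n}$, the critical sample size for $p\to\infty$ satisfies
$$\log n\sim\frac{(\log\log p)^2}{2\log(s-1)}.$$
It exceeds every power of $\log p$, but is smaller than every power of $p$. It also decreases as the fixed number $s$ increases.

*Remark 4.2.* The experiment of Fang and Meinshausen has $T\approx4.2$ and $\log p\approx5.3$. It therefore lies outside the range of part (a), although asymptotics are only a rough guide at $n=100$.

### 4.2 Two relevant covariates

For $s=2$, maximisation over $\mathcal P$ is a network flow problem, and the failure seen in that experiment persists in large samples.

**Theorem 4.** *Let $s=2$ and $p\ge3$. With high probability, for vanishing penalty, the LISO selects an irrelevant covariate.*

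## 5 Discussion

A signal that is dense in the step function basis need not prevent the noiseless LISO from selecting correctly. For $s\ge3$, the data leave room of order $T/n$ around each component. The LISO uses this room to shorten the relevant components at both ends. Irrelevant covariates offer no further saving until $\log p$ reaches $T^{1+o(1)}$.

We have not located the transition more finely than this. Our results also keep $s$ fixed and use independence of the relevant covariates. It would be interesting to find the analogue of $\kappa$ under dependence, and the noise level at which the univariate rates take over.

## A Appendix: Proofs of Theorems

### Proof of Lemma 1

By linear programming duality, $\max_{\mathcal P}\langle r,Y\rangle$ is the least total variation of an oracle fit. The polyhedron $\mathcal P$ depends only on the ranks of the covariates, and given the ranks, $Y$ has a density. Hence $Y$ is almost surely orthogonal to no face of positive dimension, and the maximiser is unique.

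Let $\mathcal P'\subset\mathcal P$ impose the constraints for all $k\le p$. Summation by parts gives
$$\langle r^*,Y\rangle\le\sum_k(\sup R_k^*)\,\Delta(g_k)$$
for every exact fit. In the first case of the lemma, a solution at $0+$ must therefore be an oracle fit.

For $\lambda>0$, the usual optimality conditions say that the residual divided by $\lambda$ maximises $\langle r,Y\rangle-\lambda\|r\|^2/2$ over $\mathcal P'$, and that $g_k$ increases only where its $R_k$ equals $1$. This maximiser has norm at most $\|r^*\|$, and so tends to $r^*$ as $\lambda\downarrow0$. The first claim follows.

In the second case $r^*\notin\mathcal P'$, so the maximum over $\mathcal P'$ is strictly smaller than that over $\mathcal P$. No solution at $0+$ is then an oracle fit. Taking limit points gives the claim for small $\lambda$. ∎

### Notation and properties of the design

The letters $C,c$ denote positive constants that do not depend on $n$. All $o(1)$ terms are uniform in the fits, vectors and indices concerned. Indices $k,l$ run over $1,\dots,s$ unless stated otherwise. Put
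$$b=(\log n)^2,\qquad \ell=2s\log\log n,\qquad \Lambda=e^{\ell^2}.$$

Rescale $Y$ so that $\kappa=1$. Let $x_{ik}=nf_k(X_i^{(k)})$, which has a density $\varphi_k/n$ on $\mathcal I_k=[nf_k(0),nf_k(1)]$. Define
$$\gamma_k=\Big(\int_0^1(f_k')^{-1/q}\Big)^{-q/s},\qquad \theta_k=\gamma_k\varphi_k,\qquad \theta_{ik}=\theta_k(x_{ik}),\qquad \omega_{ik}=\prod_{l\ne k}\theta_{il}^{1/q}.$$
These quantities are bounded away from $0$ and $\infty$, and $\theta_k$ varies by a factor $1+o(1)$ on intervals of length at most $\sqrt n$. We have $E\theta_{il}^{1/q}=1/\gamma_l$ and $\prod_l\gamma_l=1$, so $E\omega_{ik}=\gamma_k$.

Call $h$ *admissible* if $x+h(x)$ is non-decreasing. Through $h_k(nf_k(u))=n(g_k(u)-f_k(u))$, oracle fits correspond to admissible $h_1,\dots,h_s$ with sample means zero and
$$\sum_kh_k(x_{ik})=0\quad\text{for all }i.\tag{A.1}$$

Divide each $\mathcal I_k$ into equal *cells* of length between $b$ and $2b$. Its *margin* consists of the points within $2n^{1/3}$ of an end. We work on the following events, which have high probability.

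**(D1)** For every interval $I\subset\mathcal I_k$ of length at least $b$,
$$\sum_{i:\,x_{ik}\in I}\omega_{ik}=(1+o(1))\int_I\theta_k.$$
This is Bernstein's inequality, with a union bound over a unit grid of endpoints. In particular, any interval of length $z$ holds at most $C(z+b)$ observations.

**(D2)** For every additive function whose components are constant on cells, the sample mean of its square is between $1/2$ and $3/2$ times its expectation. For a space with an orthonormal basis satisfying $\sum_{j\le d}\psi_j^2\le K$, this fails with probability at most $2de^{-cn/K}$ [Cohen et al., 2013, Theorem 1]. Here independence of the covariates gives $d,K\le Cn/b$.

**(D3)** No observation lies in the margins of two covariates. No cell contains two observations that lie in margins of other covariates. The expected number of exceptions is $O(bn^{-1/3})$.

**(D4)** Join two observations by an edge for each covariate in which they are adjacent and less than $1/\log n$ apart. The resulting multigraph is a forest. Indeed, the edges of any one covariate form paths, so the expected number of cycles is at most $\sum_{j\ge2}(C/\log n)^j$.

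We need one more property, which limits how many close pairs a set of observations can contain. Fix at most $2s$ deterministic points, called *anchors*, each in one of the $\mathcal I_k$.

A *linkage* of a set $S$ of observations is defined as follows. In each covariate, some members of $S$ are given a parent, which is a member of $S$ or an anchor of that covariate, and no cycles are formed within the covariate. Each parent $v$, counted separately for each covariate, has a radius $\zeta_v\in[1,n]$. Its $d_v$ children lie within $\zeta_v$ of it in that covariate.

**Lemma 2.** *Let $s\ge2$. With high probability, every linkage of every set of $t\ge1$ observations, with $D=\sum_vd_v$ links, satisfies*
$$(D-t)\log\frac nt\le t\ell+\sum_v\log\frac{\zeta_v^{d_v}}{d_v!}.$$

*Proof.* Round the radii up to powers of two. Since $D\le st$, this changes the right side by $O(t)$. Label $S$ by $1,\dots,t$. There are at most $(C\log n)^{st}$ choices of the numbers $d_v$ and the radii.

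Fix such a choice. There are at most $(en/t)^t$ sets $S$, and at most $t^D/\prod_vd_v!$ ways to assign the children. Integrating from the leaves, the distance conditions have probability at most $\prod_v(C\zeta_v/n)^{d_v}$. If the inequality fails, the product of these three bounds is at most $C^te^{-t\ell}$. The total failure probability is thus at most $\sum_{t\ge1}(C(\log n)^{-s})^t\to0$. ∎

### Proof of Theorem 1

We bound the moments of $h$ by a recursion, using the following consequence of Lemma 2.

**Lemma 3.** *Fix $l$ and $W\ge b$. Let $\mathcal A$ be a set of cells of covariates other than $l$. Let $\mathcal B$ be a set of disjoint intervals of length $W$, with $|\mathcal B|W\le n/\Lambda$. Let $P$ count the pairs $(i,k)$, $k\ne l$, for which $x_{ik}$ lies in a cell of $\mathcal A$ and $x_{il}$ lies in an interval of $\mathcal B$. On the events above,*
$$P\le(1+o(1))|\mathcal B|+|\mathcal A|\log n.$$

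*Proof.* Suppose $P>0$. Let $S$ be the set of observations involved, and $t=|S|\le P$. By (D1), $t\le Cn/\Lambda$, so $\log(n/t)\ge\ell^2/2$.

In each cell of $\mathcal A$ and each interval of $\mathcal B$ that meets $S$, make one member of $S$ the parent of the others. The cells give at least $P-|\mathcal A|$ links, and contribute at most $P\log2b$ to the sum in Lemma 2. The intervals give $D'\ge t-|\mathcal B|$ links. By the multinomial theorem, they contribute at most
$$\log\frac{(W|\mathcal B|)^{D'}}{D'!}\le D'\log\frac n{\Lambda t}+t.$$
Hence
$$(P-t)\log(n/t)+D'\ell^2\le|\mathcal A|\log n+2P\ell.$$
The left side is at least $(P-|\mathcal B|)\ell^2/2$, and the claim follows. ∎

*Proof of Theorem 1.* Let $h$ correspond to an oracle fit, and suppose for now that $\max_{i,k}|h_k(x_{ik})|\le n^{1/3}$.

By (D1), all gaps between observations, and at the ends of $\mathcal I_k$, are at most $b=o(T)$. It therefore suffices to bound the Winsorised errors at the observations, and we may take $g_k$ constant beyond the extreme ones. Then $|h_k|\le2n^{1/3}$ everywhere.

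Let $\bar h_k$ be the error of the Winsorised fit, extended by zero to $\mathbb R$. It is admissible on $\mathbb R$. On $\mathcal I_k$ it satisfies $|\bar h_k|\le|h_k|$, and it equals $h_k$ outside the margin. Put
$$S_m=\sum_k\int\theta_k|\bar h_k|^m.$$

*Step 1: the second moment.* Let $h_k^\circ$ equal, on each cell, the sample average of $h_k$ over that cell. It has sample mean zero. Using (D2) repeatedly, independence of the covariates, and (A.1),
$$\int(h_k^\circ)^2\le C\sum_ih_k^\circ(x_{ik})^2\le Cn\operatorname{Var}h_k^\circ\le C\sum_i\Big(\sum_lh_l^\circ(x_{il})\Big)^2\le Cb\sum_l\sum_{\text{cells }I}(\operatorname{osc}_Ih_l)^2.$$
Now $(\operatorname{osc}_Ih_l)^2\le2\operatorname{osc}_I(h_l|h_l|)$. Since $h_l$ decreases at rate at most one, $h_l|h_l|$ has negative variation at most $2\int|h_l|$. Its total variation is therefore at most $4\int|h_l|+8n^{2/3}$.

Thus $H_2=\sum_k\int h_k^2$ satisfies $H_2\le Cb(\sqrt{nH_2}+n)$, which gives
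$$S_2\le Cnb^2.\tag{A.2}$$

*Step 2: blocks.* Let $m$ be an integer with $3\le m\le J$. Put $W=\Lambda q^m$ and $\tau=\Lambda q^{m/3}$. For each $l$, cut $\mathbb R$ into *blocks* of length $W$. By averaging over shifts, we can arrange that the sum of $|\bar h_l|^m$ over the cut points is at most $W^{-1}\int|\bar h_l|^m$.

Hölder's inequality gives, for $a_l\ge0$ and a suitable constant $C_1$,
$$\omega_{ik}\Big(\sum_{l\ne k}a_l\Big)^m\le\omega_{ik}\Big(\sum_{l\ne k}\theta_{il}^{-1/(m-1)}\Big)^{m-1}\sum_{l\ne k}\theta_{il}a_l^m\le e^{C_1/m}q^{m-1}\sum_{l\ne k}\theta_{il}a_l^m.\tag{A.3}$$
For a block $K$ of covariate $l$, put $\beta(K)=e^{C_1/m}q^{m-1}\sup_K\theta_l|\bar h_l|^m$.

Moving right from a positive value of $\bar h_l$, or left from a negative one, $|\bar h_l|$ falls at rate at most one. So $\sup_K|\bar h_l|^m$ is at most the sum of its two endpoint values and $m\int_K|\bar h_l|^{m-1}$. Summing over the blocks of all covariates,
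$$\sum_K\beta(K)\le e^{C_1/m+o(1)}mq^{m-1}S_{m-1}+CS_m/\Lambda.\tag{A.4}$$

For the same reason, if $\sup_K|\bar h_l|>\tau$, then the integral of $\bar h_l^2$ over $K$ and its two neighbours is at least $\tau^3/3$. By (A.2), there are at most $Cnb^2/\tau^3\le n/(\Lambda W)$ such blocks. Hence Lemma 3 applies to the blocks of covariate $l$ with $\beta(K)>y$, whenever $y\ge y_0:=C(q\tau)^m$.

*Step 3: the recursion.* For a cell $I$ of covariate $k$, put $\alpha(I)=\inf_I|\bar h_k|^m$, and let
$$U=\sum_k\sum_I\alpha(I)\int_I\theta_k.$$
If $\bar h_k(x)\ge\Lambda$, then there is a cell to the right of the one containing $x$, and $\bar h_k\ge\bar h_k(x)-4b$ throughout it. The symmetric statement holds for negative values, and no cell serves for both signs. Since $bJ=o(\Lambda)$,
$$S_m\le(1+o(1))U+Cn\Lambda^m.\tag{A.5}$$

Let $I_{ik}$ and $K_{il}$ be the cell containing $x_{ik}$ and the block containing $x_{il}$, and let $C_2$ bound the $\omega_{ik}$. If $i$ lies in no margin of a covariate other than $k$, then (A.1) and (A.3) give $\omega_{ik}\alpha(I_{ik})\le\sum_{l\ne k}\beta(K_{il})$. Consequently
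$$\omega_{ik}\alpha(I_{ik})\le\sum_{l\ne k}\min\{C_2\alpha(I_{ik}),\beta(K_{il})\}=\sum_{l\ne k}\int_0^\infty1\{C_2\alpha(I_{ik})>y,\ \beta(K_{il})>y\}\,dy.$$
Sum over these pairs $(i,k)$. Using (D1) and (D3) on the left, and Lemma 3 for $y\ge y_0$ on the right,
$$(1-o(1))U\le(1+o(1))\sum_K\beta(K)+C\log n\sum_I\alpha(I)+s^2ny_0.$$
The middle term is at most $CU\log n/b=o(U)$. Together with (A.4) and (A.5), this gives
$$S_m\le e^{C_1/m+o(1)}\,mq^{m-1}S_{m-1}+Cn(q\Lambda)^mq^{m^2/3}.$$
After division by $n\,m!\,q^{m(m-1)/2}$, the last term is at most $e^{C\ell^4}=e^{o(J)}$. Starting from (A.2), we obtain
$$S_m\le n\,m!\,q^{m(m-1)/2}e^{o(J)}\qquad(2\le m\le J).$$

*Step 4: the supremum.* Let $H=\max_k\sup|\bar h_k|$ and $j=\lfloor J\rfloor+1$. Admissibility gives $H^j/j\le CS_{j-1}$. Since $n=q^{J^2/2}$,
$$H\le(1+o(1))\big(n\,j!\,q^{(j-1)(j-2)/2}\big)^{1/j}=(1+o(1))T.$$

By (A.1) and (D3), it follows that $\max_{i,k}|h_k(x_{ik})|\le qH<n^{1/3}$. If some oracle fit had a maximum above $n^{1/3}$, we could multiply $h$ by a constant in $(0,1)$ to obtain one with maximum exactly $n^{1/3}$. This is a contradiction, so the initial supposition always holds. ∎

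### Proof of Theorem 2

Take $a$ distinct anchors, $1\le a\le2s$, each of the form $x=nf_k(u)$ with $k$ and $u$ fixed. Give each a sign $\sigma=\pm1$. For $r\in\mathbb R^n$, define
$$V(r)=\sup\Big\{\sum_{\text{anchors}}\sigma h_k(x)+\sum_ir_i\sum_kh_k(x_{ik})\ :\ h_1,\dots,h_s\text{ admissible}\Big\}.$$
The next lemma gives the lower bound. It also shows that large entries of $r$ carry an extra cost, which we need for Theorem 3.

**Lemma 4.** *Let $s\ge3$ and $\eta\in(0,1)$. There is $c_\eta>0$ such that, for every sufficiently small $\varepsilon>0$, with high probability every $r$ with $V(r)\le2aT$ satisfies*
$$V(r)\ge e^{-3\varepsilon}T\Big(a+c_\eta\sum_{|r_i|\ge T^{\eta-1}}|r_i|\Big),\qquad \sum_{|r_i|<T^{\eta-1}}r_i^2\le CT^{\eta-1}\log n.$$

*Proof.* We build from $r$ a test function $h$ made of ramps.

*Step 1: the total mass.* In each covariate, group the observations into maximal runs with gaps less than $1/\log n$. By (D4), the graph joining each observation to its $s$ runs is a forest. Root each tree at a run, and give that run the value $0$.

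Put $\delta=1/(2\log n)$. If the parent run of observation $i$ has value $y$, give each of its $q\ge2$ child runs the value $(\delta\operatorname{sign}r_i-y)/q$. All values then lie in $[-\delta,\delta]$. Linear interpolation between runs gives admissible functions with $\sum_kh_k(x_{ik})=\delta\operatorname{sign}r_i$. Hence $V(r)\ge\delta\|r\|_1-a\delta$, and
$$\|r\|_1\le CT\log n.\tag{A.6}$$

*Step 2: a scale function.* Put $M=(\log n)^{1/5}$, $A=e^{-2\varepsilon}T$ and $z_0=(\log n)^{-2}$. For $z>0$, let $m(z)$ be the least real $m\ge M$ with $mq^{m-1/2}\ge e^\varepsilon z$. Define $F$ and its inverse $\Psi$ by
$$zF'(z)/F(z)=m(z),\qquad F(A)=1\big/\max_k\sup\theta_k.$$

As a function of $\log_qz$, $m$ is non-decreasing with slope at most one. Therefore
$$\frac{F(z)}{F(z/q)}\ge q^{m(z)-1/2}\ge\max\Big\{\frac{e^\varepsilon z}{m(z)},\ q^{M-1/2}\Big\}.\tag{A.7}$$
The function $y\mapsto\Psi(e^y)$ is convex, because $z/m(z)$ is increasing. Since $m\ge M$, multiplying the argument of $\Psi$ by a constant, or by a fixed power of $\log n$, changes its value by a factor $1+o(1)$.

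The definition of $T$ gives $m(A)=J-1-(1+\varepsilon)/\log q+o(1)$. It follows that
$$\Psi(T^\mu)=(q^\mu+o(1))A\quad\text{for each fixed real }\mu.\tag{A.8}$$

Where $m(z)>M$, integration gives $\log F(z)=\frac12m(z)^2\log q+m(z)+C_n$. Evaluating at $A$ shows that
$$C_n=\log(T/n)+\varepsilon J+o(J).$$
Where $m(z)=M$, the same expression is an upper bound for $\log F(z)$, and for $z\ge z_0$ it is in error by $O(M^2)=o(J)$. Hence
$$F(z)\ge\frac Tn\,e^{\varepsilon J/2}q^{m(z)^2/2}\qquad(z\ge z_0).\tag{A.9}$$

*Step 3: leaders and followers.* Call $i$ *heavy* if $|r_i|\ge F(z_0)$, and *light* otherwise. For heavy $i$, put
$$m_i=m(\Psi(|r_i|)),\quad z_{ik}=\min\{\Psi(|r_i|/\theta_{ik}),A\},\quad z_{ik}'=\min\{z_{ik},e^\varepsilon A/q\},\quad w_i=|r_i|\sum_kz_{ik}'.$$
By (A.6) and (A.8), $m_i\le J+C$ and $m(z_{ik})=m_i+O(1)$. Also, $z_{ik}$ and $z_{ik}'$ depend on $k$ only through factors $1+o(1)$.

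Number the heavy observations in decreasing order of $w_i$. If $j$ comes after $i$, then $|r_j|\le(1+o(1))|r_i|$ and $z_{jk}\le(1+o(1))z_{ik}$.

In covariate $k$, give heavy observation $i$ the mass $|r_i|$, the sign of $r_i$, and the size $z=z_{ik}$. Give each anchor mass $1$, sign $\sigma$ and size $A$, and place the anchors first in the order. A point of size $z$ has radius $\zeta=\max\{1,4z\}$.

A heavy observation is a *follower* in covariate $k$ if it lies within the radius of an earlier point. The other heavy observations, and the anchors, are *leaders*. Let $\nu_i$ be the number of covariates in which $i$ is a follower.

A leader at $x$ of size $z$ receives a ramp of height $Z=(1+1/m(z))z$. For a positive sign, the ramp equals $Z-(y-x)$ for $y\in[x,x+Z]$. For a negative sign, it equals $-Z+(x-y)$ for $y\in[x-Z,x]$.

By the choice of radii, the ramps in a covariate are disjoint, and no ramp covers a point earlier than its leader. Their sum $h_k$ is therefore admissible. A heavy observation under another point's ramp is a follower, and we make that ramp's leader its parent. Every other follower takes as its parent any earlier point within whose radius it lies.

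*Step 4: the weighted average of $\nu_i$ is at most about one.* Call the first $\lfloor\zeta/b\rfloor$ children of a parent of radius $\zeta$ its *senior* children. In $\zeta^d/d!=\prod_{j\le d}(\zeta/j)$, each senior child contributes a factor at most $\zeta$, and each other child at most $b$. Lemma 2, applied to the first $t$ heavy observations, gives
$$\sum_{i\le t}(\nu_i-1)\le\frac{\sum_{i\le t}E_i}{\log(n/t)},\qquad E_i=C\ell+\sum_{k:\ i\text{ senior in }k}\log\zeta_{\text{parent}}.\tag{A.10}$$

Since $t\le2\|r\|_1/|r_t|$, (A.6) and (A.9) give $\log(n/t)\ge cm_t^2$. If $w_t\ge w_i/\log n$, then $m_t\ge m_i-1$. Set $w=0$ after the last heavy observation. Then
$$\sum_{t\ge i}\frac{w_t-w_{t+1}}{\log(n/t)}\le\frac{Cw_i}{m_i^2}+\frac{w_i}{\log n}\le\frac{Cw_i}{m_i^2}.$$
Summation by parts in (A.10) now yields $\sum_iw_i(\nu_i-1)\le C\sum_iE_iw_i/m_i^2$.

Consider a senior child $j$ of a parent $i$. If $i$ is an anchor, put $m_i=m(A)$ and $w_i=A$. The parent's radius is at most $q^{2m_i}$.

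- If $m_j\ge m_i/2$, the term $w_j\log\zeta/m_j^2$ is at most $Cw_j/m_j$.
- If $m_j<m_i/2$, the formula for $\log F$ gives $w_j\le q^{-m_i^2/4}w_i$. All such children of $i$ together contribute at most $w_i/m_i^2$.

We conclude that
$$\sum_iw_i(\nu_i-1)+\sum_i\frac{w_i}{m_i^2}\le\sum_{i,k}\xi_{ik}\frac{w_i}{m_i}+o(T),\tag{A.11}$$
where $\xi_{ik}=C$ if $i$ is senior in covariate $k$, and $\xi_{ik}=C\ell/M=o(1)$ otherwise.

*Step 5: one ramp.* Define non-negative charges by
$$Q_{jk}=|r_j|\sum_{l\ne k}z_{jl}'-\xi_{jk}\frac{w_j}{m_j}\quad(j\text{ heavy}),\qquad Q_{jk}=2qz_0|r_j|\quad(j\text{ light}).$$
Take a leader at $x$ in covariate $k$, with mass $\rho$ and size $z$. Write $m=m(z)$ and $\theta=\theta_k(x)$, so that $\rho\ge\theta F(z)$. For each other observation $j$ under its ramp, let $y_j=|h_k(x_{jk})|\le Z$. We claim that
$$\sum_j(|r_j|y_j-Q_{jk})_+\le e^{-\varepsilon/2}\rho z/m.\tag{A.12}$$

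If $j$ is heavy and some $z_{jl}'$ equals $e^\varepsilon A/q$, then $Q_{jk}\ge(1-o(1))e^\varepsilon A|r_j|\ge Z|r_j|$, and its term vanishes. Terms with $r_j=0$ also vanish.

For the remaining $j$, put $u=\Psi(|r_j|/\omega_{jk})$ and $v=qu/z$. If $j$ is heavy, convexity of $\Psi(e^y)$ gives $\sum_{l\ne k}z_{jl}'\ge qu$. Therefore
$$|r_j|y_j-Q_{jk}\le\omega_{jk}F(u)\,z\,\Big[\frac{y_j}z-v\Big(1-\frac{C\xi_{jk}}{m_j}\Big)\Big].$$
For light $j$ we have $u\le2z_0$, and the same bound holds with $\xi_{jk}=0$. There are three cases.

- If $v>2$, the bracket is negative.
- If $v<1/2$, then $F(u)\le2^{2-m}F(z/q)$, because $m(\cdot)$ lies in $[m-2,m]$ on $[z/(2q),z]$.
- If $1/2\le v\le2$, then $m_j=m+O(1)$ for heavy $j$. The bracket can be positive only if $v\le1+C/m$, and in that case $F(u)\le(1+o(1))v^{m-2}F(z/q)$.

Using $\max_{v\ge0}v^\mu(y-\beta v)\le y^{\mu+1}\beta^{-\mu}/(e\mu)$ with $\mu=m-2$, we get in all cases
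$$(|r_j|y_j-Q_{jk})_+\le\omega_{jk}F(z/q)\frac zm\Big[e^{C\xi_{jk}-1+o(1)}(y_j/z)^{m-1}+Cm2^{-m}\Big].$$

Cut the ramp into pieces of length $b$, starting from the leader, and compare each piece after the first with the preceding one. By (D1), and since $(Z/z)^m\le e$,
$$\sum_j\omega_{jk}(y_j/z)^{m-1}\le(e+o(1))\theta z/m+Cb.$$
At most $\zeta/b$ of the $j$ are senior, and each has a bounded bracket. Their brackets, together with all the terms $Cm2^{-m}$, sum to $o(z/m+b)$. The left side of (A.12) is thus at most
$$\theta F(z/q)\frac zm\Big[(1+o(1))\frac zm+Cb\Big].$$
By (A.7) and $b=o(q^M)$, this is at most $(e^{-\varepsilon}+o(1))\theta F(z)z/m$, which proves (A.12).

*Step 6: summing the ramps.* By (A.12), each ramp contributes at least
$$\rho z+(1-e^{-\varepsilon/2})\rho z/m-\sum_jQ_{jk}$$
to the expression defining $V(r)$. If the leader is an observation $i$, the middle term exceeds $\xi_{ik}w_i/m_i$, because $\xi_{ik}=o(1)$.

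Each charge $Q_{jk}$ is used at most once, and the light charges total $o(T)$ by (A.6). For each heavy $i$,
$$\sum_{k:\ i\text{ leader}}|r_i|z_{ik}'-\sum_{k:\ i\text{ follower}}|r_i|\sum_{l\ne k}z_{il}'=w_i(1-\nu_i).$$
Summing over all ramps and applying (A.11), we obtain
$$V(r)\ge aA+\sum_{(i,k):\ i\text{ leader in }k}|r_i|(z_{ik}-z_{ik}')+\sum_i\frac{w_i}{m_i^2}-o(T).\tag{A.13}$$

Take $\varepsilon$ so small that $e^\varepsilon\le q^{\eta/2}$, and let $c_\eta=(q^\eta-q^{\eta/2})/(2q)$. If $|r_i|\ge T^{\eta-1}$, then (A.8) gives $z_{ik}'=e^\varepsilon A/q$ and $z_{ik}-z_{ik}'\ge c_\eta A$ for every $k$. These observations have the largest possible ratio $w_i/|r_i|$, so they come first in our order, sorted by $|r_i|$.

By (A.6) there are at most $T^3$ of them. For $t\le T^3$, (A.10) gives $\sum_{i\le t}\nu_i\le2t$, and so $\sum_{i\le t}(s-\nu_i)\ge t$. By summation by parts, the first sum in (A.13) is at least $c_\eta A\sum_{|r_i|\ge T^{\eta-1}}|r_i|$. This proves the first assertion.

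If $|r_i|\ge T^{-3}$, then $i$ is heavy and $w_i\ge cT|r_i|$, by (A.8). So (A.13) bounds the total mass of these observations by $C\log n$. With (A.6),
$$\sum_{|r_i|<T^{\eta-1}}r_i^2\le CT^{\eta-1}\log n+T^{-3}\|r\|_1\le CT^{\eta-1}\log n.\qquad∎$$

*Proof of Theorem 2.* Choose anchors whose signs sum to zero in each covariate, so that the normalisation of sample means has no effect. Maximising $\sum\sigma h_k(x)$ over admissible $h$ subject to (A.1) is a linear programme in the values at the observations and anchors. Its dual is $\min_rV(r)$.

For both choices of anchors below, Theorem 1 bounds each of the $a$ terms above by $(1+o_P(1))T$. Lemma 4 shows that the maximum of their sum is at least $(a-o_P(1))T$. At any maximiser, every term is therefore $(1+o_P(1))T$.

For (a), use anchors of opposite signs at $u$ and at another fixed interior point of covariate $k$. Then reverse both signs. The set of attainable values is an interval by convexity.

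For (b), use a positive anchor at the left end and a negative anchor at the right end of every $\mathcal I_k$. The objective is $n\sum_k(\Delta(f_k)-\Delta(g_k))$, so the maximisers are the oracle fits of least total variation. This gives the two endpoint errors. It also shows that $\bar g_k=g_k$, so Theorem 1 gives the supremum. ∎

### Proof of Theorem 3

Use the anchors of Theorem 2(b), and view $R_k$ as a function on $\mathcal I_k$. Summation by parts shows that $V(r)=\infty$ outside $\mathcal P$, while on $\mathcal P$
$$V(r)=\sum_k\int_{\mathcal I_k}(1-R_k)=n\Big(\sum_k\Delta(f_k)-\langle r,Y\rangle\Big).\tag{A.14}$$
Thus $r^*$ minimises $V$, and $V(r^*)=(2s+o_P(1))T$. We condition on the relevant covariates.

(a) Apply Lemma 4 with $\eta/2$ in place of $\eta$, and with $\varepsilon$ small. With high probability, $r^*=r'+r''$ with
$$\|r'\|_1\le1/8,\qquad \|r''\|^2\le CT^{\eta/2-1}\log n.$$
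In particular $|\sum_ir_i''|\le1/8$.

The $j$ observations that are largest in a given irrelevant covariate form a uniform subset of size $j$. Such a subset arises by keeping each observation independently with probability $j/n$, and conditioning on an event of probability at least $1/(n+1)$. By Hoeffding's inequality, the sum of $r''$ over it exceeds $1/2$ with probability at most $(n+1)\exp(-c/\|r''\|^2)$.

A union bound over $j$ and the irrelevant covariates gives $\max_{k>s}\sup R_k^*\le5/8$, except with probability
$$p(n+1)^2\exp\big(-cT^{1-\eta/2}/\log n\big)\to0.$$
By Lemma 1, no irrelevant covariate is selected. Solutions at $0+$ are then oracle fits of least total variation, and by Theorem 2(b) they select every relevant covariate. Taking limit points extends this to small $\lambda$.

(b) With high probability $V(r^*)\le3sT$. By (A.14), for $k=1,2$ there is a point $y_k$ within $12sT$ of the right end of $\mathcal I_k$ with $R_k^*(y_k)\ge3/4$. The two sets $\{i:x_{ik}>y_k\}$ are disjoint by (D3). Their union $S$ thus has $\sum_{i\in S}r_i^*\ge3/2$, and $|S|\le CT$ by (D1).

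Each irrelevant covariate independently ranks all of $S$ above the other observations with probability at least $n^{-CT}$. Since $(p-s)n^{-CT}\to\infty$, with high probability one of them does. Lemma 1 completes the proof. ∎

### Proof of Theorem 4

Formula (A.14) also holds for $s=2$. Add $f_3(X^{(3)})=X^{(3)}$ to both the response and an oracle fit. This gives an oracle fit in a model with three relevant covariates, to which Theorem 1 applies. Hence, with high probability, $V(r^*)\le B$ for a deterministic $B=n^{o(1)}$, which we take to be at least $1$.

Consider the network whose edges are the gaps between consecutive observations in each covariate, together with the four gaps at the ends. Direct the gaps of covariate 1 to the right and those of covariate 2 to the left. Let a gap of covariate $k$ carry the flow $1-R_k$.

At observation $i$, both $1-R_1$ and $1-R_2$ jump by $r_i$, so flow is conserved. In this way $\mathcal P$ corresponds to the non-negative flows with value one on the four end gaps. By (A.14), $V$ is the cost of the flow when each gap is priced at its length.

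By the integrality theorem for minimum cost flows, the unique optimum is integer valued. It contains no directed cycle, since all prices are positive, so it is the sum of two unit path flows. Therefore $r_i^*\in\{0,\pm1,\pm2\}$ for all $i$.

Let $S$ be the support of $r^*$, and $t=|S|$. In each covariate, the set where $1-R_k^*>0$ consists of intervals of total length at most $B$. Every member of $S$ lies in the closure of one of them. Two of the intervals contain an end of $\mathcal I_k$, and have a member of $S$ as their other endpoint. Every other interval has two members of $S$ as endpoints, so there are at most $(t-2)/2$ of those.

Link the members of each end interval to the anchor at that end. Link the members of each other interval to its left endpoint. Over both covariates, this gives between $t+2$ and $2t$ links of radius $B$. By Lemma 2,
$$2\log(n/t)\le t\ell+2t\log B.$$
Since $\ell+\log B=o(\log n)$, we have $t\to\infty$ in probability.

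It follows that $\|r^*\|\to\infty$ and $\max_i|r_i^*|/\|r^*\|\to0$ in probability. We now use the invariance principle for exchangeable arrays [Billingsley, 1968, Theorem 24.1]. If the entries of each row sum to zero, their squares sum to one, and their largest absolute value tends to zero in probability, then the partial sum process converges to a Brownian bridge.

Covariate 3 orders the entries of $r^*/\|r^*\|$ uniformly at random. So $\sup R_3^*/\|r^*\|$ converges in distribution to the supremum of a Brownian bridge, which is almost surely positive. Thus $\sup R_3^*>1$ with high probability, and Lemma 1 applies. ∎
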